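# A dichotomy for the reference probability in discrete-time linear quadratic control under distribution uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle under distribution uncertainty holds under a reference probability $P^*$, which must be found together with the optimal control. We ask for which families of noise laws this can be done efficiently in linear quadratic problems with multiplicative noise $W$ and deterministic coefficients. The family is fixed and uniformly square integrable, and the state dimension is arbitrary. If the second moment matrices of $(1,W)$ over the closed convex hull of the family have a greatest element, a Riccati equation solves the problem. For every other family, the value functions approximate every squared seminorm, and product measures and linear feedbacks can each lose a factor exponential in the horizon $N$. It is then PSPACE-hard to approximate the value within a factor $2^{N^{1-\varepsilon}}$, or the second moments of the first noise under $P^*$ within some fixed error. If these laws have a common mean, the hardness needs no control and extends to mean square stability. Two centered Gaussian laws with incomparable covariances suffice, however close they are.

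**Key words.** Reference probability, Sublinear expectation, Linear quadratic control, Multiplicative noise, Computational complexity

**AMS subject classifications.** 93E20, 49N10, 60G65, 68Q17

## 1 Introduction

Under volatility uncertainty, the stochastic maximum principle is stated under a reference probability $P^*$ which is itself unknown (see [6]). To make $P^*$ computable, Hu, Ji and Li [7] studied a discrete-time model in which the law of each noise ranges over a general family $\{F_\theta:\theta\in\Theta\}$. They proved a maximum principle and proposed a backward algorithm for $P^*$ and the optimal control. In their three examples the state is scalar and the cost is quadratic. Each time the algorithm ends in closed form, with a linear feedback, and $P^*$ can be taken to be a product measure.

In this paper, we ask for which families this behavior persists in higher dimension. We consider

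$$X_{k+1}=\sum_{l=0}^d(A_k^lX_k+B_k^lu_k)W_{k+1}^l,\qquad J(u)=\hat{\mathbb E}\Big[\sum_{k=0}^{N-1}|u_k|^2+|X_N|^2\Big],$$

where $W_k^0=1$ and the matrices are deterministic. Our only assumption on the family is the uniform square integrability required in [7]. Let $\Gamma$ be the closed convex hull of the second moment matrices of $(1,W_k)$.

If $\Gamma$ has a greatest element in the semidefinite order, the problem reduces to a Riccati equation. This half is essentially known (see [4, Proposition 9]). Our result is the converse, in a strong form. For every family without a greatest element, the following hold.

- Every squared seminorm is a limit of value functions restricted to a subspace. Restricting $P^*$ to product measures, or the control to linear state feedbacks, can change the value by a factor exponential in $N$ (Theorem 5.1).
- With the state dimension as part of the input, it is PSPACE-hard to approximate the value within a factor $2^{N^{1-\varepsilon}}$. It is also PSPACE-hard to find the first optimal control, or the second moments of $W_1$ under $P^*$, within some fixed error (Theorem 5.3).

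A Riccati equation always gives the value within a factor $(d+1)^N$, so the exponent is essentially sharp. The noise families of Examples 5.1 and 5.2 in [7] lie on opposite sides of the dichotomy.

For additive noise with independent centered laws in Wasserstein balls around Gaussians, Taşkesen et al. [15] showed that a linear policy is optimal and that the worst law can be computed efficiently. For multiplicative noise with uncertain mean, Coppens et al. [4] describe their problem as intractable and solve a relaxation. The closest hardness theorems known to us concern the joint spectral radius [16], uncertain Markov jump systems [17], and partially observed Markov decision processes [9, 12]. In those reductions the adversary selects the transition matrices or kernels outright, so they bear on specially chosen noise families. Here the family is prescribed. Its laws may be equivalent and arbitrarily close, and the adversary sees every noise and may exploit its fluctuations.

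The proof simulates games against nature [11] by linear systems. A law of large numbers turns the absence of a greatest element into a binary choice for the adversary. The main difficulty is a fair coin which the adversary sees but cannot exploit. For a common mean, we build it from the products used by McLeish [10] in the martingale central limit theorem. For an uncertain mean, the control enforces fairness by hedging, as in the binomial market model. The theorem of Condon, Feigenbaum, Lund and Shor [3] allows these devices to have constant size. Hence we need no convergence rates and no moments beyond the second.

Section 2 collects preliminaries. Section 3 formulates the problem and treats the Riccati case. The simulation is carried out in Section 4, and the dichotomy is proved in Section 5. Section 6 contains applications and examples.

## 2 Preliminaries

We use the framework of [7, 13] on $\Omega=(\mathbb R^d)^N$, with coordinates $W_1,\dots,W_N$ and their filtration $(\mathcal F_k)$. Put $W_k^0=1$ and $Z_k=(W_k^0,\dots,W_k^d)^\top$. We assume throughout that

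**(A)** $\displaystyle\lim_{K\to\infty}\sup_{\theta\in\Theta}\int_{\{|w|\ge K\}}|w|^2F_\theta(dw)=0$.

The weakly closed convex hull $\mathcal K$ of the family is then weakly compact and also satisfies (A).

For a bounded Lipschitz function of the noises, $\hat{\mathbb E}$ is obtained by applying $\sup_\theta\int\cdot\,dF_\theta$ to $W_N,\dots,W_1$ in this order. Let $\mathcal P$ be the set of probability measures dominated by $\hat{\mathbb E}$ on such functions. We use the same letter for every horizon. In general, $\hat{\mathbb E}[X]=\sup_{P\in\mathcal P}E_P[X]$ and $\|X\|_2=\hat{\mathbb E}[|X|^2]^{1/2}$.

The space $L_c^2(\mathcal F_k)$ is the completion of the bounded Lipschitz functions of $W_1,\dots,W_k$. It contains every continuous function bounded by $C\prod_{j\le k}(1+|W_j|)$ (see [5] and [7, Remark 3.1]). The iteration above also computes the expectation of the square of such a function.

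**Lemma 2.1.** *A probability measure belongs to $\mathcal P$ if and only if, for each $k$, the conditional law of $W_{k+1}$ given $\mathcal F_k$ lies in $\mathcal K$ almost surely.*

**Proof.** Sufficiency follows by backward induction. Conversely, let $P\in\mathcal P$. By [7, Proposition 2.4], $E_P[\phi(W_{k+1})|\mathcal F_k]\le\sup_\theta\int\phi\,dF_\theta$ almost surely, for each bounded Lipschitz $\phi$. By the Hahn–Banach and Lindelöf theorems, countably many of these inequalities define $\mathcal K$. $\square$

A *block* is a set of consecutive noises. By Lemma 2.1, under any $P\in\mathcal P$ the conditional law of a block given the earlier noises lies in $\mathcal P$. Also, laws in $\mathcal P$ can be pasted block by block. Hence nonnegative Borel functions $\zeta_i$ of disjoint blocks, with finite expectations, satisfy

$$\hat{\mathbb E}\Big[\prod_i\zeta_i\Big]=\prod_i\hat{\mathbb E}[\zeta_i].\tag{2.1}$$

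We need a simple form of Peng's law of large numbers [13].

**Lemma 2.2.** *If $\phi\ge0$ is continuous with at most quadratic growth, then*

$$\hat{\mathbb E}\Big[\Big(\frac1\ell\sum_{k=1}^\ell\phi(W_k)-\hat{\mathbb E}[\phi(W_1)]\Big)^+\Big]\to0\quad\text{as }\ell\to\infty.$$

**Proof.** Under each $P\in\mathcal P$, subtract from $\phi(W_k)\wedge K$ its conditional mean, which is at most $\hat{\mathbb E}[\phi(W_1)]$. This leaves martingale differences bounded by $K$. So the expression is at most $K\ell^{-1/2}+\hat{\mathbb E}[(\phi(W_1)-K)^+]$, and (A) gives the result. $\square$

Set

$$\Gamma=\{E_F[Z_1Z_1^\top]:F\in\mathcal K\},\qquad \chi(S)=\max_{\gamma\in\Gamma}\operatorname{tr}(S\gamma)=\hat{\mathbb E}[Z_1^\top SZ_1].$$

The set $\Gamma$ is convex and compact. Exactly one of the following cases occurs.

**(C1)** Some $\gamma^*\in\Gamma$ satisfies $\gamma\preceq\gamma^*$ for all $\gamma\in\Gamma$.

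**(C2)** There is no such $\gamma^*$, and all $F_\theta$ have the same mean.

**(C3)** The $F_\theta$ do not all have the same mean.

Indeed, in case (C1) the matrix $\gamma^*-\gamma\succeq0$ has first diagonal entry zero. Its first row therefore vanishes, and the means agree.

**Lemma 2.3.** *If (C1) fails, there are a rational vector $z$ and a rational square matrix $\Lambda$ such that $S_0=zz^\top$ and $S_1=\Lambda^\top\Lambda$ satisfy*

$$\Delta:=\chi(S_0)+\chi(S_1)-\chi(S_0+S_1)>0.$$

*In particular, $\chi(S_0)$ and $\chi(S_1)$ are positive.*

**Proof.** Let $\Gamma_z$ be the set of maximizers of $z^\top\gamma z$ on $\Gamma$. These nonempty compact sets have empty intersection. Choose a minimal finite family $\Gamma_{z_0},\dots,\Gamma_{z_p}$ with empty intersection, and put $S_0=z_0z_0^\top$ and $S_1=\sum_{j\ge1}z_jz_j^\top$. By minimality, the maximizers of $\operatorname{tr}(S_1\gamma)$ form the set $\bigcap_{j\ge1}\Gamma_{z_j}$, which misses $\Gamma_{z_0}$. Thus $\Delta>0$. This persists when $z_0$ and $S_1^{1/2}$ are replaced by close rational approximations. The last assertion follows from $\chi(S_0+S_1)\ge\max\{\chi(S_0),\chi(S_1)\}$. $\square$

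Finally we recall a result from complexity theory. A *$q$-local game* consists of a set $R\subset\{1,\dots,r\}$ and a payoff

$$g(a)=\frac1M\sum_{j=1}^Mg_j(a|_{I_j}),\qquad a\in\{0,1\}^r,$$

where $|I_j|\le q$ and $0\le g_j\le1$. The bits $a_1,\dots,a_r$ are set in order. For $i\in R$, the bit $a_i$ is an independent fair coin. The other bits are chosen by a player who sees the earlier ones. The maximal expected payoff is denoted by $\mathrm{val}$. The game is *Boolean* if every $g_j$ takes values in $\{0,1\}$.

**Theorem 2.4** (Condon, Feigenbaum, Lund and Shor [3]). *There are an integer $q\ge1$ and numbers $0<\alpha_0<\beta_0\le1$ such that, for Boolean $q$-local games, it is PSPACE-hard to distinguish $\mathrm{val}\ge\beta_0$ from $\mathrm{val}\le\alpha_0$.*

In the language of [3], every PSPACE language has a debate of polynomial length between a prover and a uniformly random opponent. Its polynomial-time verifier flips logarithmically many coins and reads a bounded number of bits. Above, $a$ is the debate, $j$ is the verifier's coin sequence, $I_j$ contains the positions it may read, and $g_j$ is its verdict.

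## 3 Discrete-time linear quadratic problem

An *LQ problem* is given by $x_0\in\mathbb R^n$ and matrices $A_k^l\in\mathbb R^{n\times n}$ and $B_k^l\in\mathbb R^{n\times m}$. The set $\mathcal U$ consists of the $\mathbb R^m$-valued controls with components of $u_k$ in $L_c^2(\mathcal F_k)$. The state, cost and value are

$$X_{k+1}=\sum_{l=0}^d(A_k^lX_k+B_k^lu_k)W_{k+1}^l,\qquad X_0=x_0,$$

$$\mathcal C(u)=\sum_{k=0}^{N-1}|u_k|^2+|X_N|^2,\qquad J(u)=\hat{\mathbb E}[\mathcal C(u)],\qquad V=\inf_{u\in\mathcal U}J(u).$$

The problem is *uncontrolled* if all $B_k^l$ vanish.

Let $u^*$ be optimal. A *reference probability* is a $P^*\in\mathcal P$ which attains $J(u^*)$ and under which the maximum principle holds. One exists by [7, Theorem 4.6]. The proof of that theorem identifies the maximum principle with the first order condition for $u\mapsto E_{P^*}[\mathcal C(u)]$ at $u^*$. Since $\mathcal C$ is convex in $u$, a measure $P^*\in\mathcal P$ is a reference probability if and only if

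$$E_{P^*}[\mathcal C(u)]\ge V\quad\text{for all }u\in\mathcal U.\tag{3.1}$$

Define $V_N(x)=|x|^2$ and $V_k(x)=\min_uH_k(x,u)$, where

$$H_k(x,u)=|u|^2+\hat{\mathbb E}\Big[V_{k+1}\Big(\sum_l(A_k^lx+B_k^lu)W_1^l\Big)\Big].\tag{3.2}$$

**Proposition 3.1.** *Each $V_k$ is a squared seminorm, and $H_k(x,\cdot)$ has a unique minimizer. The resulting feedback $u^*$ is admissible and optimal, and $V=V_0(x_0)$. Every optimal control starts with $u_0^*$. Moreover, $E_P[\mathcal C(u^*)]\le|u_0^*|^2+E_P[V_1(X_1^*)]$ for every $P\in\mathcal P$.*

**Proof.** By induction, $\sqrt{H_k}$ is a seminorm in $(x,u)$, so its infimum over $u$ is a seminorm in $x$. The function $H_k$ is continuous, and is coercive and strictly convex in $u$. Its minimizer satisfies $|u|^2\le H_k(x,0)$. Thus the minimizer is unique, continuous and of linear growth in $x$, and the feedback is admissible.

Along this feedback, $\sum_{j<k}|u_j^*|^2+V_k(X_k^*)$ is a supermartingale under every $P\in\mathcal P$. This gives $J(u^*)\le V_0(x_0)$ and the last assertion.

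For any $u\in\mathcal U$, choose the conditional law of $W_{k+1}$ from a countable dense subset of $\mathcal K$, so that it is $\varepsilon$-optimal in $H_k(X_k,u_k)$. This gives $J(u)\ge H_0(x_0,u_0)-N\varepsilon$, and the remaining assertions follow. $\square$

For $\gamma^*\in\Gamma$, the classical Riccati recursion is $K_N=I$ and

$$x^\top K_kx=\min_u\Big\{|u|^2+\sum_{l,l'}\gamma^*_{ll'}(A_k^lx+B_k^lu)^\top K_{k+1}(A_k^{l'}x+B_k^{l'}u)\Big\}.\tag{3.3}$$

It takes polynomially many arithmetic operations in $n$, $m$ and $N$.

**Proposition 3.2.** *(i) In case (C1), let $F\in\mathcal K$ have the greatest second moment matrix $\gamma^*$. Then $V_k(x)=x^\top K_kx$, the feedback $u^*$ is linear, and $F^{\otimes N}$ is a reference probability.*

*(ii) In all cases there is a $\gamma^*\in\Gamma$, depending only on the family, such that $x_0^\top K_0x_0\le V\le(d+1)^Nx_0^\top K_0x_0$.*

**Proof.** Suppose that $\gamma\preceq\kappa\gamma^*$ for all $\gamma\in\Gamma$, with $\kappa\ge1$. For $K\succeq0$ and vectors $y_0,\dots,y_d$, the matrix $S=(y_l^\top Ky_{l'})$ is positive semidefinite. Hence $\operatorname{tr}(S\gamma^*)\le\chi(S)\le\kappa\operatorname{tr}(S\gamma^*)$. Induction gives

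$$x^\top K_kx\le V_k(x)\le\kappa^{N-k}x^\top K_kx.$$

For (i), take $\kappa=1$. Then (3.2) reduces to (3.3), which also solves the classical problem under $F^{\otimes N}$. So (3.1) holds.

For (ii), we use the argument of Kiefer and Wolfowitz [8]. Restrict all members of $\Gamma$ to the span of their ranges, and let $\gamma^*$ maximize the determinant. It is invertible there, by convexity of $\Gamma$. The first order condition gives $\operatorname{tr}((\gamma^*)^{-1}\gamma)\le d+1$, so we may take $\kappa=d+1$. $\square$

## 4 Simulation of games against nature

In this section $\delta\in(0,1)$ is rational, and $C_q$ denotes constants depending only on $q$. A polynomial in the noises is *multi-affine* if it is affine in each vector $W_k$.

### 4.1 Linear systems and games

**Lemma 4.1.** *For $\nu,T\ge1$ there are $0$–$1$ matrices $C_k^l$ of size at most $(1+dT)^\nu$, with $C_k^lC_k^{l'}=0$, such that the following holds. If*

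$$\mathcal X_{k+1}=\mathcal X_k+\sum_{l=1}^dC_k^l\mathcal X_kW_{k+1}^l,\qquad\mathcal X_0=e_1,$$

*then $\mathcal X_T$ lists all multi-affine monomials of degree at most $\nu$ in $W_1,\dots,W_T$.*

**Proof.** Index the coordinates by these monomials, starting with $1$. If a monomial $\mu$ involves only $W_1,\dots,W_k$ and has degree less than $\nu$, let $C_k^l$ send its basis vector to that of $\mu W_{k+1}^l$. Let $C_k^l$ send all other basis vectors to zero. By induction, the coordinate $\mu$ of $\mathcal X_k$ equals $\mu$ if $\mu$ involves only the first $k$ noises, and is zero otherwise. $\square$

A *module* is an LQ problem with $m=1$ and $x_0=e_1$ whose last-step matrices have range in $\mathbb Re_1$. Its *output* $Y$ is defined by $X_N=Ye_1$. By Lemma 4.1 and one deterministic step, every multi-affine polynomial is the output of an uncontrolled module. The *$s$-th power* of a module runs $s$ copies in succession on fresh noises. It has the same dimension and $s$ times the horizon.

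**Lemma 4.2.** *Let $V^{(s)}$ be the value of the $s$-th power of a module.*

*(i) If $\hat{\mathbb E}[Y^2]\ge\beta$ for every control, then $V^{(s)}\ge\beta^s$.*

*(ii) If $V\le\alpha$, and either $\alpha\ge1$ or the module is uncontrolled, then $V^{(s)}\le\alpha^s$.*

**Proof.** Let $\Psi(t)=\inf_u\hat{\mathbb E}[\sum_ku_k^2+tY^2]$, a nondecreasing function of $t\ge0$. Proposition 3.1 also holds with terminal cost $t|x|^2$, so homogeneity gives $V^{(s)}=\Psi(V^{(s-1)})$, with $V^{(0)}=1$. In (i), $\Psi(t)\ge\beta t$. In (ii), $\Psi(t)\le\alpha t$ for $t\ge1$, and for all $t\ge0$ if the module is uncontrolled. Both claims follow by induction. $\square$

Now fix a $q$-local game. Write $y^{(1)}=y$ and $y^{(0)}=1-y$, and extend the payoff to $\mathbb R^r$ by

$$g(y)=\frac1M\sum_j\sum_{a\in\{0,1\}^{I_j}}g_j(a)\prod_{i\in I_j}y_i^{(a_i)}.\tag{4.1}$$

Let $\lambda_i=\#\{j:i\in I_j\}/M$. Then $\lambda_i\le1$ and $\sum_i\lambda_i\le q$.

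**Lemma 4.3.** *There are Lipschitz functions $h_i$ on $[0,1]^{i-1}$, for $i\in R$, with $|h_i|\le\lambda_i$ and*

$$g(y)\le\mathrm{val}+\sum_{i\in R}h_i(y_{<i})\big(y_i-\tfrac12\big),\qquad y\in[0,1]^r.\tag{4.2}$$

*Equality holds for every $y\in\{0,1\}^r$ in which the player moves optimally.*

**Proof.** Put $v_r=g$. Let $v_{i-1}(y_{<i})$ be the mean of $v_i(y_{<i},0)$ and $v_i(y_{<i},1)$ if $i\in R$, and their maximum otherwise. Then $v_0=\mathrm{val}$. On the cube, each $v_i$ is convex and $\lambda_j$-Lipschitz in its $j$-th variable. This holds for $g$ and is preserved by means and maxima.

Set $h_i=v_i(\cdot,1)-v_i(\cdot,0)$. Convexity gives

$$v_i(y_{\le i})\le(1-y_i)v_i(y_{<i},0)+y_iv_i(y_{<i},1).$$

The right side equals $v_{i-1}+h_i\cdot(y_i-\frac12)$ for $i\in R$, and is at most $v_{i-1}$ otherwise. Summing over $i$ gives (4.2). Along an optimal play, every step is an equality. $\square$

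We will also use the following identity, valid for $\eta_i\in[0,1]$ and $D_i\ge0$. Every term on its left side is nonnegative.

$$\sum_{a\in\{0,1\}^I}\Big[\prod_{i\in I}(\eta_i^{(a_i)}+D_i)-\prod_{i\in I}\eta_i^{(a_i)}\Big]=\prod_{i\in I}(1+2D_i)-1.\tag{4.3}$$

### 4.2 Common mean

Assume (C2). Some coordinate $W^l$ has maximal variance $\bar\sigma^2>0$, since otherwise $\mathcal K$ would be a single Dirac measure. Let $\bar F\in\mathcal K$ attain this variance. Put $w_k=(W_k^l-\mu^l)/\bar\sigma$, where $\mu$ is the common mean.

A *$\delta$-pair* on a block of length $\ell$ consists of two finite sums of squares of multi-affine polynomials, $\xi^0$ and $\xi^1$, and Borel functions $\eta\in[0,1]$ and $D\ge0$ of the block, such that

$$\xi^a\le\eta^{(a)}+D\quad(a=0,1),\qquad\hat{\mathbb E}[D]\le\delta.$$

We need two kinds of pairs.

- A *$\delta$-switch* has laws $F_0,F_1\in\mathcal K$ with $E_{F_a^{\otimes\ell}}[(1-\xi^a)^+]\le\delta$ for $a=0,1$.
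- A *$\delta$-coin* satisfies $|E_P[\eta]-\frac12|\le\delta$ for every $P\in\mathcal P$. It also has a Borel function $b\in\{0,1\}$ of the block such that, under $\bar F^{\otimes\ell}$, we have $|E[b]-\frac12|\le\delta$ and $E[(1-\xi^b)^+]\le\delta$.

If these exist for all $\delta$, they exist with rational polynomials. Indeed, rounding the coefficients changes $\xi^0$ and $\xi^1$ arbitrarily little in the norm $\hat{\mathbb E}[|\cdot|]$, and the absolute changes can be added to $D$.

**Lemma 4.4.** *A $\delta$-switch exists for every $\delta$.*

**Proof.** Rescale the matrices of Lemma 2.3 so that $\chi(S_0)=\chi(S_1)=1$. They still have no common maximizer, so $\chi(S_0+S_1)=2\rho$ with $\rho<1$.

Take $t$ successive blocks of length $p$. Let $y_j^a$ be the average of $Z_k^\top S_aZ_k$ over the $j$-th block, and put $\xi^a=\prod_{j\le t}y_j^a$. This is a sum of squares of multi-affine polynomials. Define

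$$D_j=(y_j^0-1)^++(y_j^1-1)^++(y_j^0+y_j^1-2\rho)^+,\qquad\tilde y_j^a=(y_j^a-D_j)^+.$$

Then $\tilde y_j^a\in[0,1]$. If $\tilde y_j^0$ and $\tilde y_j^1$ are both positive, their sum is at most $2\rho$. So in all cases $\tilde y_j^0\tilde y_j^1\le\rho^2$. The products $\pi^a=\prod_j\tilde y_j^a$ therefore satisfy

$$\pi^0+\pi^1\le1+\pi^0\pi^1\le1+\rho^{2t},\qquad\xi^a\le\pi^a+\prod_j(1+D_j)-1.$$

Take $\eta=\pi^1$ and $D=\rho^{2t}+\prod_j(1+D_j)-1$. By (2.1) and Lemma 2.2, $\hat{\mathbb E}[D]\to\rho^{2t}$ as $p\to\infty$. If $F_a$ attains $\chi(S_a)$, then $\xi^a\to1$ in probability under independent sampling from $F_a$. Choose first $t$ and then $p$ large. $\square$

**Lemma 4.5.** *A $\delta$-coin exists for every $\delta$.*

**Proof.** Let $\mathcal N$ be a standard normal variable. Choose a real odd trigonometric polynomial $f(x)=\sum_jc_je^{\mathrm ijx}$ with $|f|\le1$ and $E|f(\mathcal N)|>1-\delta$. A Fejér mean of $\operatorname{sgn}(\sin x)$ of high order will do. Put

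$$U=\frac1{\sqrt\ell}\sum_{k\le\ell}w_k,\qquad\tau=\frac1\ell\sum_{k\le\ell}w_k^2,\qquad\zeta_j=\prod_{k\le\ell}\Big(1+\frac{\mathrm ijw_k}{\sqrt\ell}\Big),$$

$$\psi=\sum_jc_je^{-j^2/2}\zeta_j,\qquad\tilde\psi=\sum_jc_j\exp\Big(\mathrm ijU-\frac{j^2}2(1-\tau)^+\Big).$$

The polynomial $\psi$ is real and multi-affine. Under every $P\in\mathcal P$ we have $E_P[\zeta_j]=1$, so $E_P[\psi]=Ef(\mathcal N)=0$. The variable $\tilde\psi$ is the average of $f$ under the normal law with mean $U$ and variance $(1-\tau)^+$. Hence $|\tilde\psi|\le1$. We claim that

$$\|\psi-\tilde\psi\|_2\to0\quad\text{as }\ell\to\infty.\tag{4.4}$$

Below, $C$ depends only on $f$. For small $\varepsilon>0$, let

$$O=\{\tau\le1+\varepsilon,\ \max_k|w_k|\le\varepsilon\sqrt\ell\}.$$

For $|x|\le\frac12$ we have $|\log(1+\mathrm ix)-\mathrm ix-x^2/2|\le|x|^3$. Thus on $O$,

$$e^{-j^2/2}\zeta_j=\exp\Big(\mathrm ijU-\frac{j^2}2(1-\tau)+r_j\Big),\qquad|r_j|\le2|j|^3\varepsilon.$$

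It follows that $|\psi-\tilde\psi|\le C\varepsilon$ on $O$. Moreover,

$$\hat{\mathbb E}[I_{O^c}]\le\varepsilon^{-1}\hat{\mathbb E}[(\tau-1)^+]+\varepsilon^{-2}\hat{\mathbb E}\big[w_1^2I_{\{|w_1|>\varepsilon\sqrt\ell\}}\big]\to0$$

by Lemma 2.2 and (A).

To control $\psi$ on $O^c$, truncate each $w_k^2$ at $K$ and telescope the product:

$$|\zeta_j|^2=\prod_k\Big(1+\frac{j^2w_k^2}\ell\Big)\le e^{j^2K}+\frac{j^2}\ell\sum_k(w_k^2-K)^+\prod_{k'\ne k}\Big(1+\frac{j^2w_{k'}^2}\ell\Big).$$

By (2.1), the last term has expectation at most $j^2e^{j^2}\hat{\mathbb E}[(w_1^2-K)^+]$. Therefore

$$\limsup_{\ell\to\infty}\|\psi-\tilde\psi\|_2^2\le C\varepsilon^2+C\hat{\mathbb E}[(w_1^2-K)^+].$$

Letting $\varepsilon\to0$ and $K\to\infty$ proves (4.4).

Now take

$$\xi^1=\frac{(1+\psi)^2}4,\quad\xi^0=\frac{(1-\psi)^2}4,\quad\eta=\frac{1+\tilde\psi}2,\quad D=|\psi-\tilde\psi|+|\psi-\tilde\psi|^2,\quad b=I_{\{\psi>0\}}.$$

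Since $\sqrt{\xi^a}\le\eta^{(a)}+\frac12|\psi-\tilde\psi|$, we have $\xi^a\le\eta^{(a)}+D$. By (4.4), both $\hat{\mathbb E}[D]$ and $\sup_P|E_P[\eta]-\frac12|$ tend to zero.

Under $\bar F^{\otimes\ell}$, the pair $(U,\tau)$ converges in law to $(\mathcal N,1)$. So $\tilde\psi$ and $\psi$ converge in law to $f(\mathcal N)$, which is symmetric and has no atom at zero. Thus $E[b]\to\frac12$. Finally, $\xi^b=(1+|\psi|)^2/4\ge|\psi|$, so $\limsup E[(1-\xi^b)^+]\le1-E|f(\mathcal N)|<\delta$. It suffices to take $\ell$ large. $\square$

Fix a rational $\delta$-coin and a rational $\delta$-switch. Assign successive blocks to the bits of the game, with total length $T$. On the $i$-th block place a copy $(\xi_i^0,\xi_i^1,\eta_i,D_i)$ of the coin if $i\in R$, and of the switch otherwise. Set

$$\Phi=\frac1M\sum_j\sum_{a\in\{0,1\}^{I_j}}g_j(a)\prod_{i\in I_j}\xi_i^{a_i}.$$

Write $\Phi=\sum_tp_t^2$ with multi-affine $p_1,p_2,\dots$. Choose a rational $c$ with $1-\delta\le2c^2\bar\sigma^2\le1$, and define the multi-affine polynomial

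$$Y=c\sum_tp_t\,(W_{T+2t}^l-W_{T+2t-1}^l).\tag{4.5}$$

**Proposition 4.6.** *In case (C2), $E_P[Y^2]\le E_P[\Phi]$ for every $P\in\mathcal P$, and*

$$|\hat{\mathbb E}[Y^2]-\mathrm{val}|\le C_q\delta.$$

*For Boolean games and fixed $q$ and $\delta$, an uncontrolled module with rational data and such an output can be constructed in polynomial time.*

**Proof.** Orthogonality of martingale differences gives $E_P[Y^2|\mathcal F_T]\le2c^2\bar\sigma^2\Phi$. Equality holds if the later noises are sampled independently from $\bar F$. So $\hat{\mathbb E}[Y^2]=2c^2\bar\sigma^2\hat{\mathbb E}[\Phi]$, and it suffices to estimate $\hat{\mathbb E}[\Phi]$.

By (4.3),

$$\Phi\le g(\eta)+\frac1M\sum_j\Big[\prod_{i\in I_j}(1+2D_i)-1\Big].$$

Let $P\in\mathcal P$. For $i\in R$, the conditional mean of $\eta_i$ given the earlier blocks is within $\delta$ of $\frac12$. Hence (4.2) and (2.1) give

$$E_P[\Phi]\le\mathrm{val}+q\delta+(1+2\delta)^q-1.$$

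For the lower bound, construct $P\in\mathcal P$ and bits $a_i$ successively. If $i\notin R$, let $a_i$ be an optimal move given $a_{<i}$, and sample the $i$-th block independently from $F_{a_i}$. If $i\in R$, sample the block independently from $\bar F$, and let $a_i$ be its bit $b$. Keep only the terms of $\Phi$ that agree with $a$, and use $\prod_i\xi_i\ge1-\sum_i(1-\xi_i)^+$ for $\xi_i\ge0$. We obtain

$$\Phi\ge g(a)-\sum_i\lambda_i(1-\xi_i^{a_i})^+.$$

The equality case of Lemma 4.3 gives $E_P[g(a)]\ge\mathrm{val}-q\delta$. Thus $E_P[\Phi]\ge\mathrm{val}-2q\delta$.

For the last assertion, note that the coin and the switch do not depend on the game. Write $1/M$ as a sum of $M$ copies of $1/M^2$. Then $\Phi$ is a sum of $O(M^2)$ squares of rational polynomials of bounded degree, and Lemma 4.1 applies to $Y$. $\square$

### 4.3 Uncertain mean

Assume (C3). The mean of some coordinate ranges over a nondegenerate interval as $F$ runs through $\mathcal K$. Hence there is a rational affine function $w$ whose range of means contains $[0,1]$ and is contained in $[-\delta,1+\delta]$. Choose $F_0,F_1\in\mathcal K$ with $\int w\,dF_a=a$, and an integer $\ell\ge\delta^{-2}\hat{\mathbb E}[w(W_1)^2]$.

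Let $y_i$ be the average of $w(W_k)$ over $(i-1)\ell<k\le i\ell$. Let $\eta_i$ be the point of $[0,1]$ nearest to $y_i$, and put $D_i=|y_i-\eta_i|$. Under each $P\in\mathcal P$, the variable $y_i$ is an average of conditional means plus a martingale term of $L^2(P)$-norm at most $\delta$. Thus $\|D_i\|_2\le2\delta$. By (4.3) and (2.1),

$$\|g(y)-g(\eta)\|_2\le(1+4\delta)^q-1.\tag{4.6}$$

This estimate uses only $|g_j|\le1$.

Consider a module with output

$$Y=q+g(y)-\delta^{-1}\sum_{i\in R}u_{(i-1)\ell}\big(y_i-\tfrac12\big).\tag{4.7}$$

It is obtained from Lemma 4.1 by adding two coordinates. One stores the control chosen at the start of the current block, and the other accumulates the sum. For Boolean games and fixed $q$ and $\delta$, its data are rational and can be constructed in polynomial time.

**Proposition 4.7.** *In case (C3), this module satisfies $\hat{\mathbb E}[Y^2]\ge(q+\mathrm{val})^2$ for every control, and $V\le(q+\mathrm{val})^2+C_q\delta$.*

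**Proof.** Draw $a\in\{0,1\}^r$ by playing the game optimally. Given $a$, sample all noises independently, using $F_{a_i}$ on the $i$-th block and $F_0$ afterwards. The law $P$ of the noises is a mixture of members of $\mathcal P$, so it lies in $\mathcal P$.

Since $g$ is affine in each variable, $E_P[g(y)]=E[g(a)]=\mathrm{val}$. For $i\in R$, the variable $y_i$ has mean $\frac12$ and is independent of the earlier blocks. Hence $E_P[Y]=q+\mathrm{val}$ for every control. Jensen's inequality gives the lower bound.

For the upper bound, take $u_{(i-1)\ell}=\delta h_i(\eta_{<i})$ for $i\in R$, and let all other controls be zero. This control is bounded and Lipschitz, and $\sum_ku_k^2\le q\delta^2$. By Lemma 4.3,

$$\tilde Y=q+g(\eta)-\sum_{i\in R}h_i(\eta_{<i})\big(\eta_i-\tfrac12\big)$$

lies in $[0,q+\mathrm{val}]$. By (4.6), $\|Y-\tilde Y\|_2\le(1+4\delta)^q-1+2q\delta$. The upper bound follows. $\square$

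## 5 The dichotomy

### 5.1 Structure of solutions

A *linear feedback* is a control $u_k=L_kX_k$ with deterministic matrices $L_k$, which may depend on all the data.

**Theorem 5.1.** *Assume (A), and suppose that $\Gamma$ has no greatest element.*

*(i) For every seminorm $\varphi$ on $\mathbb R^{n_0}$ and every $\varepsilon>0$, there is an uncontrolled problem of some dimension $n\ge n_0$ with*

$$|V_0(x,0)-\varphi(x)^2|\le\varepsilon|x|^2,\qquad x\in\mathbb R^{n_0}.$$

*(ii) There is a module whose $s$-th power, for every $s\ge1$, satisfies $V>0$ and*

$$\inf_{u\in\mathcal U}E_P[\mathcal C(u)]\le(7/9)^sV\quad\text{for every product measure }P\in\mathcal P.$$

*(iii) There is a module whose $s$-th power, for every $s\ge1$, satisfies $V\le5^s$, while $J(u)\ge8^s$ for every linear feedback.*

**Proof.** (i) We construct a vector $\mathbf Y$ of multi-affine polynomials with

$$\big|\hat{\mathbb E}[(x^\top\mathbf Y)^2]-\varphi(x)^2\big|\le\varepsilon|x|^2.\tag{5.1}$$

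This suffices, because $x\otimes\mathcal X_k$ solves a linear system started at $x\otimes e_1$, and $x^\top\mathbf Y$ is a linear function of its terminal state.

By scaling, assume that $\varphi\le|\cdot|$. By homogeneity, it is enough to consider $|x|=1$. A seminorm is a supremum of linear functions. By compactness, there are $r$ and vectors $z_a$, $a\in\{0,1\}^r$, with $|z_a|\le1$, such that $\max_a(z_a^\top x)^2$ is within $\varepsilon/2$ of $\varphi(x)^2$ on the unit sphere.

In case (C2), apply Proposition 4.6 with $R=\emptyset$, $M=1$, $q=r$ and payoff $(z_a^\top x)^2$. The polynomials $p_t$ can be taken linear in $x$, so (4.5) has the form $x^\top\mathbf Y$.

In case (C3), let $\mathbf Y=\sum_az_a\prod_iy_i^{(a_i)}$. The measures $\bigotimes_iF_{a_i}^{\otimes\ell}$ and (4.6) give

$$0\le\|x^\top\mathbf Y\|_2-\max_a|z_a^\top x|\le(1+4\delta)^r-1.$$

In both cases, (5.1) holds for small $\delta$.

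(ii) Use the game with $r=q=2$, $M=1$, $R=\{1\}$ and payoff $I_{\{a_1=a_2\}}$. Its value is $1$. Let $P\in\mathcal P$ be a product measure, and let $\delta$ be small.

In case (C2), Proposition 4.6 gives $\hat{\mathbb E}[Y^2]\ge0.9$, while

$$E_P[Y^2]\le\sum_{a=0,1}E_P[\xi_1^a]E_P[\xi_2^a]\le(\tfrac12+2\delta)(1+2\delta)\le0.6.\tag{5.2}$$

Both bounds multiply over the $s$ copies.

In case (C3), the $s$-th power has value at least $9^s$, by Proposition 4.7 and Lemma 4.2. Here $g(y)=\frac12+(2y_2-1)(y_1-\frac12)$. The deterministic control $u_0=\delta(2E_P[y_2]-1)$ turns (4.7) into

$$Y=\tfrac52+2(y_2-E_P[y_2])(y_1-\tfrac12).$$

The variables $y_1$ and $y_2$ are independent and $\operatorname{Var}_P(y_2)\le\delta^2$. Hence $u_0^2+E_P[Y^2]\le7$ for small $\delta$, uniformly in $P$. On each copy, use the corresponding control multiplied by the incoming scalar state. Backward induction bounds the expected total cost by $7^s$.

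(iii) On $\mathbb R^4$ take the norm

$$\varphi(x)=\max_{b_1,b_2\in[-1,1]}|x^1+b_1x^2+b_2x^3-b_1b_2x^4|.$$

Averaging the square over the four vertices shows that $\varphi(x)\ge|x|$. Evaluation at the vertices also gives a form of the inequality of Clauser, Horne, Shimony and Holt [2]:

$$\varphi(1,t_1,t_2,t_1t_2)\le2\quad\text{for }t_1,t_2\in[-1,1].\tag{5.3}$$

For each $\delta$, Section 4 provides a multi-affine polynomial $t$ on a block, a function $\tilde t\in[-1,1]$ of that block, and a law $Q\in\mathcal P$ such that

$$\|t-\tilde t\|_2\to0,\qquad E_Q[\tilde t]\to0,\qquad E_Q|\tilde t|\to1\quad\text{as }\delta\to0.$$

In case (C2), take $\psi$, $\tilde\psi$ and $\bar F^{\otimes\ell}$ from the proof of Lemma 4.5, with $\ell$ large. In case (C3), take $2y_1-1$, $2\eta_1-1$ and $\frac12(F_0^{\otimes\ell}+F_1^{\otimes\ell})$. The variable $b=(\tilde t-E_Q[\tilde t])/(1+|E_Q[\tilde t]|)$ then satisfies $|b|\le1$, $E_Q[b]=0$ and $E_Q[bt]\to1$.

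The module first computes copies $t_1,t_2$ of $t$ on two blocks. A deterministic step reduces the state to $(1,t_1,t_2,0,\dots,0)$. The only effective control $u$ then produces $x=(1,t_1,t_2,u/\delta)$. The output is $Y=x^\top\mathbf Y$, where $\mathbf Y$ uses later noises and satisfies (5.1) with $\varepsilon=\delta$. For the controls considered below, which are multi-affine, the iteration defining $\hat{\mathbb E}$ gives

$$(1-\delta)\hat{\mathbb E}[\varphi(x)^2]\le\hat{\mathbb E}[Y^2]\le(1+\delta)\hat{\mathbb E}[\varphi(x)^2].$$

For $u=\delta t_1t_2$, the vector $x$ is close in $\|\cdot\|_2$ to $(1,\tilde t_1,\tilde t_2,\tilde t_1\tilde t_2)$. By (5.3), $V\le5$ for small $\delta$. Lemma 4.2 gives the bound $5^s$.

Under a linear feedback, $x^4$ is affine in $(t_1,t_2)$. Let $b_1,b_2$ be the copies of $b$ on the two blocks. Then $E_{Q\otimes Q}[b_1b_2x^4]=0$, so

$$E_{Q\otimes Q}[\varphi(x)]\ge1+2E_Q[bt].$$

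The right side tends to $3$. Hence $\hat{\mathbb E}[Y^2]\ge8$ for small $\delta$, uniformly over the feedback. The output of the $s$-th power is a product of $s$ such factors on disjoint blocks, so (2.1) gives $J(u)\ge8^s$. $\square$

That nonlinear feedback can beat linear feedback is known for deterministic time-varying uncertainty [1, 14]. Part (iii) shows that this happens for every family outside (C1).

**Corollary 5.2.** *Under (A), the following are equivalent.*

*(a) $\Gamma$ has a greatest element.*

*(b) In every LQ problem, $V_0$ is a quadratic form.*

*(c) Every LQ problem has a reference probability under which the noises are independent.*

*(d) Every LQ problem has an optimal linear feedback.*

**Proof.** Proposition 3.2 shows that (a) implies the others. Suppose that (a) fails. Limits of quadratic forms are quadratic, so Theorem 5.1(i), with the maximum norm on $\mathbb R^2$, contradicts (b). Theorem 5.1(ii) and (3.1) contradict (c), and Theorem 5.1(iii) contradicts (d). $\square$

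### 5.2 Computational complexity

The noise family is fixed, and the input is an LQ problem with rational data. The reductions contain finitely many rational constants depending on the family, so no computability assumption on it is needed.

**Theorem 5.3.** *Assume (A), and suppose that $\Gamma$ has no greatest element. Each of the following tasks is PSPACE-hard, already for $m=1$ and $x_0=e_1$.*

*(i) For any fixed $\varepsilon\in(0,1)$, and for problems with $n\le N^\varepsilon$, distinguish*

$$V\ge2^{N^{1-\varepsilon}}\quad\text{from}\quad V\le2^{-N^{1-\varepsilon}}.$$

*(ii) Distinguish $u_0^*\le-0.9$ from $|u_0^*|\le0.1$.*

*(iii) For a rational vector $z$ and constants $c_0<c_1$ depending only on the family, distinguish the case where every reference probability satisfies $E_{P^*}[(z^\top Z_1)^2]\ge c_1$ from the case where every reference probability satisfies $E_{P^*}[(z^\top Z_1)^2]\le c_0$.*

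*If all $F_\theta$ have the same mean, (i) and (iii) remain PSPACE-hard for uncontrolled problems.*

**Proof.** (i) Take a game from Theorem 2.4. Apply Proposition 4.6 or 4.7 with a sufficiently small fixed $\delta$, and then Lemma 4.2. We obtain constants $0<\alpha<\beta$ and, in polynomial time, a module such that for all $s$,

$$\mathrm{val}\ge\beta_0\ \Rightarrow\ V^{(s)}\ge\beta^s,\qquad\mathrm{val}\le\alpha_0\ \Rightarrow\ V^{(s)}\le\alpha^s.$$

Lemma 4.2(ii) applies because the module is uncontrolled in case (C2), and $\alpha\ge q^2\ge1$ in case (C3).

Fix rationals $c,\kappa>0$ with $c^2\alpha\le2^{-\kappa}$ and $c^2\beta\ge2^\kappa$. Precede the $s$-th power by $s$ deterministic steps, each multiplying the state by $c$. The value is now at least $2^{\kappa s}$ in the first case and at most $2^{-\kappa s}$ in the second.

If the module has dimension $n$ and horizon $T$, the new horizon is $N=s(T+1)$. It suffices to have $s^\varepsilon\ge n$ and $\kappa s^\varepsilon\ge T+1$. An integer $s$ of polynomial magnitude meets both conditions.

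(ii) Let $v$ be the value of an instance from (i), whose horizon we may take as large as needed. Precede it by the step $X_1=X_0+u_0e_1$. By Proposition 3.1, $u_0^*$ minimizes $u^2+v(1+u)^2$. Thus $u_0^*=-v/(1+v)$, which separates the two cases.

(iii) Take $z$ and $\Lambda$ from Lemma 2.3. Start with an uncontrolled step producing

$$X_1=\big((z^\top Z_1)e_1,\ \Lambda Z_1\big)\in\mathbb R^n\times\mathbb R^{d+1}.$$

Then run the instance of value $v$ on the first component, and keep the second component constant. We have

$$V_1(X_1)=Z_1^\top(vS_0+S_1)Z_1,\qquad V=\chi(vS_0+S_1).$$

Let $P^*$ be a reference probability, and put $\gamma=E_{P^*}[Z_1Z_1^\top]\in\Gamma$. By (3.1) and Proposition 3.1,

$$v\operatorname{tr}(S_0\gamma)+\operatorname{tr}(S_1\gamma)\ge V\ge\max\{v\chi(S_0),\chi(S_1)\}.$$

For large $v$, this gives

$$\operatorname{tr}(S_0\gamma)\ge\chi(S_0)-\chi(S_1)/v.$$

For small $v$, it gives $\operatorname{tr}(S_1\gamma)\ge\chi(S_1)-v\chi(S_0)$, and therefore

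$$\operatorname{tr}(S_0\gamma)\le\chi(S_0+S_1)-\operatorname{tr}(S_1\gamma)\le\chi(S_0)-\Delta+v\chi(S_0).$$

Take $c_1=\chi(S_0)-\Delta/3$ and $c_0=\chi(S_0)-2\Delta/3$. $\square$

Thus, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time method computes the reference probability for any family outside (C1). The theorem makes no claim about a fixed state dimension.

**Remark 5.4.** Proposition 4.7 uses only the boundedness of the second moments, and its control is bounded and Lipschitz. So for every family with bounded second moments and nonconstant mean, approximating $V$ within some constant factor greater than $1$ is PSPACE-hard, even if (A) fails. This covers $2$-Wasserstein balls of positive radius and the moment sets with uncertain mean in [4]. As everywhere in this paper, the law is chosen afresh at each step.

## 6 Applications and examples

Call a time-invariant system $X_{k+1}=\sum_{l=0}^dA^lX_kW_{k+1}^l$ *stable* if $\hat{\mathbb E}[|X_k|^2]\le C\rho^k|x_0|^2$ for all $k$ and $x_0$, with some $C$ and $\rho<1$.

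**Corollary 6.1.** *Assume (A) and (C2). Deciding stability of a system with rational matrices is PSPACE-hard. Moreover, some system which is not stable satisfies $E_P[|X_k|^2]\le C\rho^k|x_0|^2$, with $\rho<1$, uniformly over all product measures $P\in\mathcal P$.*

**Proof.** Take an uncontrolled module with horizon $T$ and output $Y$. On $(\mathbb R^n)^T$, let $A^l$ map the $k$-th component to the component $k+1$ modulo $T$ by the matrix $A_k^l$. The initial components evolve separately and occupy disjoint coordinates.

Within $T$ steps, each of them becomes a multiple of $e_1$ in component $0$. Every further period multiplies it by a fresh copy of $Y$. By (2.1), the system is stable if and only if $\hat{\mathbb E}[Y^2]<1$. Likewise, the uniform bound for product measures holds if the supremum of $E_P[Y^2]$ over them is less than $1$.

For the first assertion, use the module in the proof of Theorem 5.3(i), with its output multiplied by $c$. For the second, use the module in (5.2), with its output multiplied by $6/5$. $\square$

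The obstruction also appears in continuous time, already in the evaluation of the cost.

**Corollary 6.2.** *Let $B$ be a $G$-Brownian motion with $G(S)=\frac12\max_{\gamma\in\Sigma}\operatorname{tr}(S\gamma)$. Suppose that the convex compact set $\Sigma$ of covariance matrices has no greatest element. Consider*

$$dX_t=\sum_{l=1}^dC^l(t)X_t\,dB_t^l,\qquad X_0=e_1,\qquad0\le t\le T,$$

*with rational coefficients that are constant on each $[k,k+1)$, and a rational vector $p$. There are constants $0<\alpha<\beta$ such that it is PSPACE-hard to distinguish $\hat{\mathbb E}[(p^\top X_T)^2]\ge\beta$ from $\hat{\mathbb E}[(p^\top X_T)^2]\le\alpha$.*

**Proof.** The increments $W_k=B_k-B_{k-1}$ are independent and $G$-normal [13]. Their family of laws has mean zero, bounded fourth moments and covariance set $\Sigma$. So (A) and (C2) hold.

Use the matrices of Lemma 4.1 as coefficients. Since $C_k^lC_k^{l'}=0$, the solution on $[k,k+1]$ is $X_t=X_k+\sum_lC_k^lX_k(B_t^l-B_k^l)$. Hence $X_k=\mathcal X_k$, and the polynomial (4.5) is a rational linear function of the terminal state. Proposition 4.6 and Theorem 2.4 finish the proof. $\square$

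**Example 6.3.** The family in [7, Example 5.2] consists of the centered Gaussian laws with covariance $\operatorname{diag}(s,t)$, where $s,t\in[1,2]$. It satisfies (C1). So does every scalar family satisfying (A) with a common mean, such as that of [7, Example 5.3].

Distinct matrices with equal trace are incomparable. Hence the two centered Gaussian laws with covariances $\operatorname{diag}(1+\epsilon,1)$ and $\operatorname{diag}(1,1+\epsilon)$ satisfy (C2) for every $\epsilon>0$. The case $\epsilon=1$ is [7, Example 5.1]. Centered bivariate Gaussian laws with unit variances and uncertain correlation also satisfy (C2).

**Example 6.4.** For the family of [7, Example 5.1], independence under $P^*$ fails already when $n=N=2$. Let $F'$ and $F''$ be its two laws, with covariances $\operatorname{diag}(2,1)$ and $\operatorname{diag}(1,2)$. Consider the uncontrolled problem

$$X_1=(1+W_1^1,\ 1-W_1^1),\qquad X_2=(X_1^1W_2^1+X_1^2W_2^2,\ 0).$$

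Then $V_1(x)=|x|^2+\max\{(x^1)^2,(x^2)^2\}$, and

$$V=\hat{\mathbb E}\big[3+3(W_1^1)^2+2|W_1^1|\big]=9+\frac4{\sqrt\pi}.$$

Every product measure in $\mathcal P$ gives at most $9$. The reference probability is unique. Under it, $W_1$ has law $F'$, and $W_2$ has conditional law $F'$ on $\{W_1^1>0\}$ and $F''$ on $\{W_1^1<0\}$.
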